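\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ses}{ses}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact exponents in severely ill-posed noisy quantization\\ with well-separated clusters}
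\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$-means clustering from a sample $Z_i=X_i+\epsilon_i$, $i=1,\ldots,n$, with known noise law. The source is carried by $k$ well-separated compact clusters in $\R^d$, each a union of balls of a fixed radius. For a class of noises with exponentially decreasing characteristic function, which contains the Cauchy, Student and logistic laws, the minimax excess risk is $n^{-\omega+o(1)}$. The exponent $\omega\in(0,1)$ is the height of the lowest mountain pass between two clusters for a plurisubharmonic extremal function. For Gaussian noise it is $n^{-(2\Gamma+o(1))/\log\log n}$, where $\Gamma$ is a second mountain pass height. The lower bounds hold on every sufficiently large anisotropic H\"older ball. The upper bounds need neither smoothness nor knowledge of the clusters.

We apply these results to balls whose radius tends to zero. Both exponents are then governed by the Seshadri constant of the centers.
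\end{abstract}

\section{Introduction}
Vector quantization summarizes a law $P$ on $\R^d$ by a codebook $\cc=(c_1,\ldots,c_k)\in\R^{dk}$, where $k\geq2$. The risk and the excess risk of a codebook are
\[
R_P(\cc)=\int\min_{j}|x-c_j|^2\,dP(x),\qquad \EE_P(\cc)=R_P(\cc)-\inf R_P .
\]
In noisy quantization, $\cc$ is chosen from $Z_i=X_i+\epsilon_i$, $i=1,\ldots,n$. The $X_i$ have law $P$, the $\epsilon_i$ have a known density $\eta$, and all these variables are independent.

\citet{loustau} studied an empirical risk minimizer built on a deconvolution kernel. Suppose that $P$ satisfies the regularity condition of \citet{pollard}, that its density has H\"older smoothness $(s_1,\ldots,s_d)$, and that $\FF[\eta]$ decreases polynomially with exponents $(\beta_1,\ldots,\beta_d)$. His bound on the excess risk is then
\begin{equation}\label{mild}
n^{-1/(1+\sum_j\beta_j/s_j)},
\end{equation}
up to a factor $\sqrt{\log\log n}$. Adaptive versions are due to \citet{cl14,cl15}. \citet{loustau} asks for lower bounds. He also sets aside severely ill-posed noise, as well as noise that is severe in some coordinates only, and indicates that his proof extends to them. That proof balances a bias $\sum_j\lambda_j^{2s_j}$ against a variance which is now at least exponential in some inverse bandwidth $1/\lambda_j$. It therefore gives a power of $1/\log n$, the usual order in such problems \citep{fan}.

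In that paper, following \citet{levrard}, the margin assumption is explained in terms of well-separated classes. We ask how far the logarithmic bound can be improved when the classes are separated by a gap that carries no mass, and we find the exact exponent. Two examples show what the answer looks like.

\begin{example}[\textsc{Two clusters and Gaussian noise}]\label{ex1}
Let the clusters be two balls of small radius $r$ whose centers are at distance $2$. In every dimension and for every nondegenerate noise covariance, the minimax excess risk is $r^{(1+o(1))\log n/\log\log n}$. This is smaller than any power of $1/\log n$ and larger than any power of $1/n$.
\end{example}

\begin{example}[\textsc{Nine clusters and logistic noise}]\label{ex2}
Take nine discs of radius $r$ with fixed centers in the plane, and logistic noise of large scale $\sigma$. The minimax rate is polynomial. It is a fast rate, that is, faster than $n^{-1/2}$, when $r$ is below a threshold $\sigma^{-a+o(1)}$. One has $a=9$ for centers on a line, $a=9/2$ for centers on a circle, and $a=3$ for a $3\times3$ grid.
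\end{example}

The closest statistical result that we know is due to \citet{tai}. They consider a mixture of two Gaussian convolutions of densities with disjoint supports on the line. They show that learning the components to accuracy $\delta$ takes $(1/\delta)^{\Theta(\log\log(1/\delta))}$ observations. The scale $\log n/\log\log n$ of Example \ref{ex1} is thus already in their work. For the clustering risk we identify the constant on this scale in every dimension, obtain exact polynomial exponents for exponential noise, and adapt to the unknown clusters.

Several tools are borrowed. The duality between two-point bounds and approximation is that of \citet{dl} and \citet{pw}. Moment matching for Gaussian mixtures is used as in \citet{wy}, and adaptation through a modulus between two classes follows \citet{cailow}. Extremal functions have long been known to govern holomorphic approximation \citep{siciak,zaharyuta}; see \citet{fuchs} for planar sets with several components. The link between Seshadri constants and plurisubharmonic functions with logarithmic poles is due to \citet{demailly}, and \citet{nivoche} relates pluricomplex Green functions to Nagata's conjecture.

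Section \ref{s:method} describes the estimator and the assumptions. Section \ref{s:main} gives the exponents, and Section \ref{s:tight} computes them for small balls. A discussion follows in Section \ref{s:concl}. Sections \ref{s:proofs} and \ref{s:app} contain the proofs.

\section{Minimum distance deconvolution}\label{s:method}
\subsection{Construction of the estimator}
Write $\FF[\nu](\xi)=\int e^{i\langle\xi,x\rangle}d\nu(x)$ and $\phi=\FF[\eta]$. Let $\hat\phi_n$ be the empirical characteristic function of the $Z_i$, and put
\[
e_n=n^{-1/2}\log n,\qquad \mathcal T_n=\{\xi\in n^{-1}\mathbb Z^d:|\xi|\leq\log^2n\}.
\]
A law $Q$ \emph{fits the data} if $\max_{\mathcal T_n}|\hat\phi_n-\phi\,\FF[Q]|<e_n$. Codebooks are compared by $\dd(\cc,\cc')=\min_\pi\max_j|c_{\pi(j)}-c'_j|$, where $\pi$ runs over permutations.

The estimator uses a list of classes of laws $\PP_1,\PP_2,\ldots$, scores $\tau_1,\tau_2,\ldots$ and a speed $b_n$. They are specified below and depend only on $k$ and the noise. Every listed law $P$ has an optimal codebook $\mm(P)$ that is unique up to order. With $\sup\emptyset=0$, set
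\[
W_n(i,i')=\sup\Big\{\dd(\mm(P),\mm(P'))^2:\ P\in\PP_i,\ P'\in\PP_{i'},\ \max_{\mathcal T_n}|\phi\,\FF[P-P']|\leq2e_n\Big\}.
\]
Let $J_n$ be the largest $J\in\{0,\ldots,n\}$ such that the laws in $\PP_1,\ldots,\PP_J$ are carried by $\{|x|\leq n\}$ and
\begin{equation}\label{Jn}
W_n(i,i')\leq\exp\{-(\tau_i\wedge\tau_{i'}-1/J)\,b_n\}\quad\text{for all }i,i'\leq J .
\end{equation}
Among the first $J_n$ classes, consider those containing a law that fits the data, and select one with the highest score. Take a fitting law $\hat P$ in it and return $\hat\cc_n=\mm(\hat P)$. If there is none, return $0$. Fitting is a weakly open condition, so $\hat P$ can be chosen measurably from a fixed countable dense subset of the class.

\subsection{Assumptions}
A \emph{configuration} is a family $S=(S_1,\ldots,S_k)$ of disjoint compact subsets of $\R^d$. Their union is also written $S$. The configuration is \emph{thick} if
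\[
S_j=S_j(r)=\{x:\dist(x,B_j)\leq r\}
\]
for some $r>0$ and nonempty compact sets $B_j$. Finite unions of closed balls are an example. We denote by $\PP(S,p)$ the set of laws carried by $S$ with $P(S_j)\geq p$ for all $j$.

\medskip\noindent\textbf{Separation assumption SA($p$).} $0<p<1/k$ and
\[
\min_{i\neq j}\dist(S_i,S_j)>(4+2/\sqrt p)\max_j\operatorname{diam}S_j .
\]

Under \textbf{SA($p$)}, the optimal codebook of $P\in\PP(S,p)$ consists of the cluster means, and the Hessian of the risk at this codebook is at least $2p$ times the identity (Lemma \ref{l:margin}). So Pollard's condition holds as soon as $P$ has a continuous density. The list $(\PP_i)$ enumerates the classes $\PP(S,p)$ that satisfy \textbf{SA($p$)}, with $p$ rational and each $S_j$ a finite union of closed balls with rational centers and radii.

For the noise, let $A\subset\R^d$ be a nonempty, bounded, open, convex and symmetric set. Put
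\[
H_A(\xi)=\sup_{y\in A}\langle y,\xi\rangle,\qquad \Omega_A=\R^d+iA\subset\C^d .
\]

\medskip\noindent\textbf{Exponential noise NE($A$).}
\begin{enumerate}
\item[(i)] For every $\eps>0$, $\inf_\xi|\phi(\xi)|e^{(1+\eps)H_A(\xi)}>0$.
\item[(ii)] The density $\eta$ extends holomorphically to $\Omega_A$. For every compact $Q\subset\Omega_A$ there is $C_Q$ such that $|\eta(x+z)|\leq C_Q\,\eta(x)$ for $x\in\R^d$ and $z\in Q$.
\end{enumerate}

\noindent\textbf{Gaussian noise NG.} $\eta$ is the $\mathcal N(0,\Sigma)$ density, with $\Sigma$ invertible.

\medskip\noindent\textbf{Intermediate noise NI($A$).} $\R^d=\R^{d_1}\times\R^{d_2}$ with $d_1,d_2\geq1$, and $\eta=\eta_1\otimes\eta_2$. The factor $\eta_1$ satisfies \textbf{NE($A$)} with $A\subset\R^{d_1}$, and $\inf_\xi|\FF[\eta_2](\xi)|e^{\eps|\xi|}>0$ for every $\eps>0$.

\medskip
Assumption \textbf{NE($A$)} holds with $A=\prod_j(-a_j,a_j)$ for independent coordinates whose densities are proportional to $(a_j^2+x^2)^{-\alpha_j}$ with $\alpha_j>1/2$ (Cauchy, Student), or to $\cosh^{-2}(\pi x/2a_j)$ (logistic). Part (i) is used for upper bounds and part (ii) for lower bounds. In \textbf{NI($A$)}, the factor $\eta_2$ may be any mildly ill-posed noise with nonvanishing characteristic function.

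Finally, $\mathcal H(s,L)$ is the anisotropic H\"older class of \citet{loustau}. Its members have, in each variable $x_j$, derivatives up to the largest integer $l_j<s_j$, and the last one is $(s_j-l_j)$-H\"older in $x_j$ with constant $L$.

\section{Main results}\label{s:main}
An upper semicontinuous function on an open subset of $\C^d$ is \emph{plurisubharmonic} (psh) if it is subharmonic on complex lines. We use two classical extremal functions \citep{klimek}:
\begin{align*}
u_{S,A}&=\sup\{v\text{ psh on }\Omega_A:\ v\leq1,\ v\leq0\text{ on }S\},\\
V_S&=\sup\{v\text{ psh on }\C^d:\ v\leq\log(1+|z|)+O(1),\ v\leq0\text{ on }S\}.
\end{align*}
For thick $S$ both are continuous and vanish exactly on $S$ (Lemma \ref{l:extremal}).

\begin{definition}
A \emph{crossing} is a continuous path joining two different sets $S_i$ and $S_j$. For a thick configuration, set
\[
\omega_A(S)=\inf_{\text{crossings }\gamma\subset\Omega_A}\ \max_\gamma u_{S,A},\qquad
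\Gamma(S)=\inf_{\text{crossings }\gamma\subset\C^d}\ \max_\gamma V_S .
\]
\end{definition}

In the three theorems below, $S$ is thick and satisfies \textbf{SA($p$)}, $s\in(0,\infty)^d$ is arbitrary, and $L\geq L_0$ for a constant $L_0=L_0(S,s)$. We compare
\[
\RR_n=\inf_{\tilde\cc}\ \sup_{P\in\PP(S,p)\text{ with density in }\mathcal H(s,L)}\E\,\EE_P(\tilde\cc)
\qquad\text{and}\qquad
\overline\RR_n=\sup_{P\in\PP(S,p)}\E\,\EE_P(\hat\cc_n).
\]
The infimum is over all estimators, including those that know $S,p,s,L$. Thus $\RR_n\leq\overline\RR_n$. All parameters are fixed as $n\to\infty$.

\subsection{The severely ill-posed case}
\begin{theorem}[Exponential noise]\label{t:exp}
Suppose \textbf{NE($A$)} holds. Build $\hat\cc_n$ with $b_n=\log n$ and the scores $\omega_A$. Then $0<\omega_A(S)<1$, and both $\RR_n$ and $\overline\RR_n$ equal
\[
n^{-\omega_A(S)+o(1)} .
\]
\end{theorem}

\begin{theorem}[Gaussian noise]\label{t:gauss}
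Suppose \textbf{NG} holds. Build $\hat\cc_n$ with $b_n=\log n/\log\log n$ and the scores $2\Gamma$. Then $0<\Gamma(S)<\infty$, and both $\RR_n$ and $\overline\RR_n$ equal
\[
\exp\Big\{-\big(2\Gamma(S)+o(1)\big)\frac{\log n}{\log\log n}\Big\}.
\]
\end{theorem}

\begin{remark}[Comparison with \citet{loustau}]
In \eqref{mild} the exponent is set by the smoothness of the density. Here smoothness has no effect on it: the lower bounds hold for every $s$, and the upper bounds do not require a density. The exponent depends on the shape and position of the clusters.
\end{remark}

\begin{remark}[Fast rates]
Under \textbf{NE($A$)}, fast rates hold if $\omega_A(S)>1/2$ and are impossible if $\omega_A(S)<1/2$. The rate $1/n$ of the direct case is never reached. Under \textbf{NG} no polynomial rate is possible, however small the noise and however wide the gaps. The constant $\Gamma(S)$ does not involve $\Sigma$.
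\end{remark}

\begin{remark}[Two balls]
Let $S$ consist of the balls of radius $r$ centered at $\pm e$, where $|e|=1$. Let $g$ be the Green function of the complement of $\pm[1-r,1+r]$ in $\C$, with pole at infinity. Then $V_S(z)\geq g(\sum_ie_iz_i)$, with equality on the line $\C e$. Moreover $g(w)=\frac12g_0(w^2)$, where $g_0$ is the Green function for $[(1-r)^2,(1+r)^2]$. Hence $g(0)=\frac12\log(1/r)$ is both the minimum of $g$ on the imaginary axis and its maximum on the real gap. So $\Gamma(S)=\frac12\log(1/r)$, which gives Example \ref{ex1}.
\end{remark}

\subsection{The intermediate case}
For $y\in\R^{d_2}$, the slice $S^y$ is the configuration of the sets $\{x\in\R^{d_1}:(x,y)\in S_j\}$. It need not be thick. We discard its empty pieces and define $\omega_A(S^y)$ as the increasing limit, as $\rho\downarrow0$, of the exponent of the closed $\rho$-neighbourhoods of the remaining ones. If fewer than two remain, we put $\omega_A(S^y)=1$. From now on $\mathbb B$ is the open real unit ball of the relevant dimension.

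\begin{theorem}[Intermediate noise]\label{t:mixed}
Suppose \textbf{NI($A$)} holds. Build $\hat\cc_n$ with $b_n=\log n$ and the scores $\sup_{a>0}\omega_{A\times a\mathbb B}$. Write $S=S(r)$ and
\[
\tau(r)=\inf_{y\in\R^{d_2}}\omega_A\big(S(r)^y\big).
\]
Then
\[
n^{-\tau(r-)+o(1)}\leq\RR_n\leq\overline\RR_n\leq n^{-\tau(r)+o(1)},
\]
where $\tau(r-)$ is the left limit. Since $\tau$ is nonincreasing, the two exponents agree for all but countably many $r$.
\end{theorem}

\begin{remark}[Anisotropy]
The degree of ill-posedness of the mild coordinates does not enter the exponent. If the clusters have disjoint projections on these coordinates, the exponent is $1$. If two projections share an interior point, then for some $r'<r$ a slice of $S(r')$ contains balls of two clusters. In that case $\tau(r-)<1$.
\end{remark}

\section{Application to tight clusters}\label{s:tight}
Fix distinct points $c_1,\ldots,c_k\in\R^d$, and let $S(r)$ consist of the closed balls of radius $r$ around them. For any $p\in(0,1/k)$, assumption \textbf{SA($p$)} holds when $r$ is small. The \emph{Seshadri constant} of the centers \citep{demailly,lazarsfeld} is
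\[
\ses(\cc)=\inf_X\frac{\deg X}{\sum_{j=1}^k\mult_{c_j}X}.
\]
Here $X$ runs over the irreducible algebraic curves in the complex projective space $\mathbb P^d\supset\C^d$ that contain at least one center.

\begin{theorem}\label{t:tight}
As $r\to0$,
\[
\frac{\Gamma(S(r))}{\log(1/r)}\longrightarrow\ses(\cc)
\]
and, for every set $A$ as in Section \ref{s:method},
\[
\sup_{\sigma\geq1}\left|\,\omega_{\sigma A}(S(r))-\Big(1+\frac{\log\sigma}{\ses(\cc)\log(1/r)}\Big)^{-1}\right|\longrightarrow0 .
\]
\end{theorem}

\begin{remark}[Fast rates of convergence]
Multiplying the noise by $\sigma$ replaces $A$ by $\sigma A$. The exponent then has the form of \eqref{mild}, with $\log\sigma$ as the degree of ill-posedness and $\ses(\cc)\log(1/r)$ as the smoothness. Fix $\eps>0$ and let $r$ be small. Fast rates hold if $1\leq\sigma\leq r^{-\ses(\cc)+\eps}$, and they are impossible if $\sigma\geq r^{-\ses(\cc)-\eps}$. The limit $n\to\infty$ is taken first.
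\end{remark}

\begin{remark}[Position of the centers]
One always has $1/k\leq\ses(\cc)\leq k^{-1/d}$. Collinear centers give $1/k$ and are the worst case. A grid $\{1,\ldots,q\}^d$ gives $1/q=k^{-1/d}$ and is the best case. Any $k\geq4$ points on a circle in the plane give $2/k$. In these examples a line or the circle attains the infimum, and B\'ezout's theorem bounds the other curves. This gives Example \ref{ex2}.
\end{remark}

\begin{remark}[Nagata's conjecture]
\citet{nagata} conjectured that $k\geq10$ very general points in the plane have Seshadri constant $1/\sqrt k$, and proved it for perfect squares. By Theorems \ref{t:gauss} and \ref{t:tight}, this equality is equivalent to a statement about clustering with Gaussian noise. The statement is that, for Lebesgue almost all centers, the minimax constant $2\Gamma(S(r))$ is asymptotic to $2\log(1/r)/\sqrt k$. None of our results relies on the conjecture.
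\end{remark}

\section{Conclusion}\label{s:concl}
For well-separated clusters, the logarithmic bounds of the kernel analysis can be improved to a polynomial rate under \textbf{NE($A$)}, and to a rate between logarithmic and polynomial under Gaussian noise. The exponents found here are optimal, and not knowing the clusters leaves them unchanged.

The results have limits. They determine exponents only, and the $o(1)$ terms depend on the configuration and the noise. The estimator is a theoretical construction, with no claim of computational efficiency. The gap between the clusters must be empty. In particular, we do not address the optimality of \eqref{mild} for mildly ill-posed noise under Pollard's condition alone.

\section{Proofs}\label{s:proofs}
The main analytic tool is the following estimate.

\begin{theorem}[{\citet[Theorem 4.4.2]{hormander}}]\label{t:hor}
Let $\Omega\subset\C^d$ be open and pseudoconvex, for instance convex. Let $\varphi$ be psh on $\Omega$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$. Then there is $\beta$ with $\bar\partial\beta=\alpha$ and
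\[
\int_\Omega|\beta|^2e^{-\varphi}(1+|z|^2)^{-2}\leq\int_\Omega|\alpha|^2e^{-\varphi}.
\]
\end{theorem}

We also use Hartogs' lemma \citep[Chapter 2]{klimek}. If nonnegative psh functions $v_N$ are locally uniformly bounded, the upper regularization of $\limsup v_N$ is psh. If moreover $\limsup v_N\leq u$ with $u$ continuous, then $v_N\leq u+o(1)$ uniformly on compact sets.

\subsection{Intermediate lemmas}
\subsubsection{Notations}
We write $\Omega=\Omega_A$ and $H=H_A$, and $\|g\|_2$ for the norm in $L_2(\Omega)$. For a signed measure $\nu$ we put $\nu(g)=\int g\,d\nu$ and
\[
\|\nu\|_A=\sup_\xi|\FF[\nu](\xi)|e^{-H(\xi)} .
\]
The function $\Theta(z)=\re\sum_iz_i^2=|\re z|^2-|\im z|^2$ is pluriharmonic. On $\Omega$, $e^{\Theta}$ dominates every power of $1+|z|$ up to a constant. Subtracting $\Theta$ from $\varphi$ therefore absorbs polynomial factors in Theorem \ref{t:hor}.

Constants $C,c>0$ may change from line to line. They never depend on $n$, on the large parameter $N$, or on the laws within a class.

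\subsubsection{Approximation}
\begin{lemma}\label{l:fourier}
Let $\nu$ be a difference of two probability measures on $\R^d$, and let $0<\theta<1$. For every holomorphic $g\in L_2(\Omega)$,
\[
|\nu(g)|\leq C\|\nu\|_A^\theta\|g\|_2,\qquad |\nu(|g|^2)|\leq C\|\nu\|_A^\theta\|g\|_2^2 .
\]
\end{lemma}
\begin{proof}
By the Paley--Wiener representation on tubes \citep[Chapter III]{sw}, $g(z)=\int G(\xi)e^{i\langle\xi,z\rangle}d\xi$ with
\[
\|g\|_2^2=(2\pi)^d\int|G(\xi)|^2\int_Ae^{-2\langle y,\xi\rangle}dy\,d\xi .
\]
For $\theta<\theta'<1$ the inner integral is at least $ce^{2\theta'H(\xi)}$. Cauchy--Schwarz gives $\int|G|e^{\theta H}\leq C\|g\|_2$. Since $|\FF[\nu]|\leq2$, we also have $|\FF[\nu]|\leq2\|\nu\|_A^\theta e^{\theta H}$. Insert this in
\[
\nu(g)=\int G\,\FF[\nu],\qquad \nu(|g|^2)=\iint G(\xi)\overline{G(\xi')}\,\FF[\nu](\xi-\xi')\,d\xi\,d\xi',
\]
and use $H(\xi-\xi')\leq H(\xi)+H(\xi')$.
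\end{proof}

\begin{lemma}[Direct approximation]\label{l:direct}
Let $w:\Omega\to[0,1]$ be continuous and psh, with $\{w\leq a\}$ compact for every $a<1$. Let $0<t<t'<1$, let $\chi$ be holomorphic on $\{w<t'\}$, let $K\subset\R^d$ be compact, and let $\eps>0$. For every $N>0$ there is $h$ holomorphic on $\Omega$ such that
\[
\|h\|_2\leq Ce^{N(1-t)},\qquad |h-\chi\ind_{\{w<t\}}|\leq Ce^{N(w-t+\eps)}\ \text{ on }K .
\]
\end{lemma}
\begin{proof}
Take $\zeta\in C_c^\infty(\{w<t'\})$ equal to $1$ on $\{w\leq t\}$. Apply Theorem \ref{t:hor} with $\alpha=\bar\partial(\zeta\chi)$ and $\varphi=2Nw-\Theta$. Since $\alpha$ has compact support in $\{w\geq t\}$, we obtain $\int|\beta|^2e^{-2Nw}\leq Ce^{-2Nt}$. The function $h=\zeta\chi-\beta$ is holomorphic and satisfies the first bound.

For $x\in K$, let $D_x\subset\Omega$ be a complex ball centered at $x$, of radius independent of $x$, on which $|w-w(x)|\leq\eps$. Then $\|\beta\|_{L_2(D_x)}\leq Ce^{N(w(x)-t+\eps)}$. If $w(x)+\eps<t$, then $\beta=\chi-h$ is holomorphic on $D_x$, and the mean value inequality gives the second bound. Otherwise $e^{N(w(x)-t+\eps)}\geq1$. We then apply the mean value inequality to $h$ and use that $\zeta\chi$ is bounded.
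\end{proof}

\begin{lemma}[Converse]\label{l:converse}
Let $S$ be thick and let $\gamma$ be a crossing that starts in $S_j$. Let $\ell$ be a nonconstant real affine function, and put $\chi=\ell\ind_{S_j}$ on $S$.
\begin{enumerate}
\item[(a)] Suppose $\gamma\subset\Omega$ and $\max_\gamma u_{S,A}<t\leq1$. Then there is no sequence $N\to\infty$ with functions $h_N$, holomorphic on $\Omega$, such that
\begin{equation}\label{approx}
\sup_S|h_N-\chi|=O(e^{-Nt}),\qquad \sup_Q|h_N|=O(e^{N(1-t)})\ \text{ for every compact }Q\subset\Omega .
\end{equation}
\item[(b)] Suppose $\max_\gamma V_S<t$. Then, for all large $m$, every real polynomial $h$ of degree at most $m$ satisfies $\sup_S|h-\chi|\geq e^{-mt}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The extremal functions are continuous, so we may take $\gamma$ polygonal.

(a) Assume \eqref{approx}. Extend $\chi$ as a locally affine function to a small complex neighbourhood of $S$, and apply Lemma \ref{l:local} to $t+N^{-1}\log(|h_N-\chi|/C)$. For each $\eps>0$ we get $|h_N-\chi|\leq Ce^{-N(t-\eps)}$ on a complex neighbourhood of $S$ that does not depend on $N$. By Cauchy's estimates the same bound holds for $\nabla(h_N-\chi)$ and for the Hessian $\nabla^2h_N$ on a smaller neighbourhood.

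Put $v_N=\max(0,\,t+N^{-1}\log|\nabla^2h_N|)$. The upper regularization of $\limsup v_N$ is psh. It vanishes on $S$ by the previous paragraph, and it is at most $1$ by \eqref{approx} and Cauchy's estimates. Hence it is at most $u_{S,A}$. By Hartogs' lemma, $\nabla^2h_N\to0$ uniformly on $\gamma$. But $\nabla h_N$ tends to $\nabla\ell\neq0$ at one end of $\gamma$ and to $0$ at the other. This is a contradiction.

(b) Suppose that polynomials $h_m$ violate the bound for infinitely many $m$. Apply Markov's inequality on each ball of radius $r$ contained in $S$. It shows that $\nabla(h_m-\chi)$ and $\nabla^2h_m$ are $O(m^4e^{-mt})$ on $S$. The entries of $\nabla^2h_m$ are polynomials of degree at most $m$, so the definition of $V_S$ gives $|\nabla^2h_m|\leq Cm^4e^{m(V_S-t)}$ on $\C^d$. We reach the same contradiction on $\gamma$.
\end{proof}

\subsubsection{Stability of the optimal codebook}
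The next lemma compares laws carried by two different configurations. It yields the smaller of the two exponents, although the exponent of the union may be smaller still. Positivity of the measures is what makes this possible, and adaptation rests on it.

\begin{lemma}\label{l:stab}
Let $S,S'$ be thick and satisfy \textbf{SA($p$)} and \textbf{SA($p'$)} respectively. Let $0<t<\omega_A(S)\wedge\omega_A(S')$. Then, for all $P\in\PP(S,p)$ and $P'\in\PP(S',p')$,
\[
\dd(\mm(P),\mm(P'))\leq C\|P-P'\|_A^t .
\]
\end{lemma}
\begin{proof}
The left side is bounded. Both classes are weakly compact, and $\|\cdot\|_A$ is weakly lower semicontinuous. If the classes are disjoint, $\|P-P'\|_A$ is therefore bounded away from zero and there is nothing to prove. Otherwise, apply Lemma \ref{l:margin} to a common element. After relabelling, $S_j$ and $S_j'$ lie in the same open Voronoi cell of its optimal codebook. So
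\begin{equation}\label{disj}
S_i\cap S'_j=\emptyset\quad\text{for }i\neq j .
\end{equation}
Put $\nu=P-P'$. We may assume $\|\nu\|_A=e^{-N}$ with $0<N<\infty$. Let $u=u_{S,A}$, $u'=u_{S',A}$, $w=\max(u,u')$ and $K=S\cup S'$. Fix $t<t_1<t_2<\omega_A(S)\wedge\omega_A(S')$, and set $\eps=(t_1-t)/(d+4)$.

\medskip\noindent\textbf{Step 1: each law has little mass where $w$ is large.} We show that
\begin{equation}\label{expmom}
\int e^{Nw}\,d(P+P')\leq Ce^{(d+3)\eps N}.
\end{equation}
Choose $\rho$ such that, for every $x\in K$, the complex ball $D(x,\rho)$ lies in $\Omega$ and $|u-u(x)|\leq\eps$ on it. Given $x\in K$, let $\zeta$ be the translate of a fixed cutoff, supported in $D(x,\rho)$ and equal to $1$ on $D(x,\rho/2)$. Apply Theorem \ref{t:hor} with
\[
\alpha=\bar\partial\zeta,\qquad \varphi=Nu+2d\log|z-x|-\Theta .
\]
The solution $\beta$ is holomorphic near $x$. It vanishes at $x$, since $|z-x|^{-2d}$ is not locally integrable. Thus $g=\zeta-\beta$ is holomorphic, $g(x)=1$, and
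\[
\int_\Omega|g|^2e^{-Nu}\leq Ce^{-N(u(x)-\eps)} .
\]
Using $u\leq1$, then the mean value inequality, we obtain
\[
\|g\|_2^2\leq Ce^{N(1-u(x)+\eps)},\qquad \sup_S|g|^2\leq Ce^{N(2\eps-u(x))},\qquad \sup_{D(x,\rho/2)}|g|\leq Ce^{\eps N}.
\]
The last bound and Cauchy's estimate give $|g|\geq1/2$ on $D(x,ce^{-\eps N})$. Lemma \ref{l:fourier} with $\theta=1-\eps$ now yields
\[
\tfrac14P'\big(D(x,ce^{-\eps N})\big)\leq P(|g|^2)+|\nu(|g|^2)|\leq Ce^{N(2\eps-u(x))}.
\]
Covering $K$ by $Ce^{d\eps N}$ such balls, we get $\int e^{Nu}dP'\leq Ce^{(d+3)\eps N}$. The same bound holds for $\int e^{Nu'}dP$. Since $w=u$ on $S'$ and $w=u'$ on $S$, this proves \eqref{expmom}.

\medskip\noindent\textbf{Step 2: holomorphic test functions.} Let $G=\{w<t_1\}$. By \eqref{expmom} and Markov's inequality, $(P+P')(G^c)\leq Ce^{-Nt}$. Let $\chi$ be a fixed holomorphic function on $\{w<t_2\}$, and take $h$ from Lemma \ref{l:direct} with the levels $t_1,t_2$. Then Lemma \ref{l:fourier} and \eqref{expmom} give
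\begin{equation}\label{test}
\Big|\int_G\chi\,d\nu\Big|\leq Ce^{-N(1-\eps)}\|h\|_2+Ce^{-N(t_1-\eps)}\int e^{Nw}d(P+P')\leq Ce^{-Nt}.
\end{equation}

\medskip\noindent\textbf{Step 3: matching the clusters.} Since $t_2<\omega_A(S)$, no component of $\{u<t_2\}$ meets two of the $S_i$. This set is therefore a disjoint union of open sets $U_i\supset S_i$. Define $U'_j\supset S'_j$ in the same way. The open sets $U_{ij}=U_i\cap U'_j$ partition $\{w<t_2\}$. On $U_{ij}$, the law $P$ is carried by $S_i$ and the law $P'$ by $S'_j$.

For $i\neq j$, \eqref{disj} and the Weierstrass theorem give a real polynomial $q$ with $q\geq1$ on $S_i$ and $q\leq-1$ on $S_j'$. Taking $\chi=q\ind_{U_{ij}}$ in \eqref{test} shows that $(P+P')(G\cap U_{ij})\leq Ce^{-Nt}$. Finally take $\chi=\ell\ind_{U_{jj}}$ with $\ell\in\{1,z_1,\ldots,z_d\}$. Together with the bounds on $G^c$ and on the off-diagonal sets, this gives
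\[
\Big|\int_{S_j}\ell\,dP-\int_{S'_j}\ell\,dP'\Big|\leq Ce^{-Nt}.
\]
The cluster masses are at least $p\wedge p'$, so the cluster means differ by at most $Ce^{-Nt}$.
\end{proof}

\subsection{Proof of Theorems \ref{t:exp}, \ref{t:gauss} and \ref{t:mixed}}
The inequalities $0<\omega_A(S)<1$ and $0<\Gamma(S)<\infty$ are in Lemma \ref{l:extremal}.

\subsubsection{Upper bounds}
We check below, in each case, that
\begin{equation}\label{modulus}
\limsup_{n\to\infty} b_n^{-1}\log W_n(i,i')\leq-(\tau_i\wedge\tau_{i'})\quad\text{for all }i,i'.
\end{equation}
Suppose this is done. Then $J_n\to\infty$. By Hoeffding's inequality, the true law fails to fit the data with probability at most $4|\mathcal T_n|e^{-(\log n)^2/4}=O(n^{-4})$. On that event the excess risk is $O(n^2)$.

Now let $P\in\PP_i$ fit the data, with $i\leq J_n$. The selected class $\hat\imath$ has $\tau_{\hat\imath}\geq\tau_i$. By Lemma \ref{l:margin} and \eqref{Jn},
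\[
\EE_P(\hat\cc_n)\leq W_n(i,\hat\imath)\leq e^{-(\tau_i-1/J_n)b_n}.
\]
So the maximal risk on $\PP_i$ is at most $e^{-(\tau_i+o(1))b_n}$. Given $(S,p)$, cover each $S_j$ by finitely many rational balls inside $S_j(r+\rho)$, and take a rational number slightly below $p$. For small $\rho$ this gives a listed class containing $\PP(S,p)$. By Lemma \ref{l:extremal}(c), its score is arbitrarily close to that of $S$. Hence $\overline\RR_n\leq e^{-(\tau+o(1))b_n}$, where $\tau$ is the score of $S$.

To check \eqref{modulus}, let $\nu=P-P'$ be as in the definition of $W_n(i,i')$, with both classes carried by $\{|x|\leq M\}$. The function $\FF[\nu]$ is bounded by $2$ and is $2M$-Lipschitz.

\medskip\noindent\textbf{Case 1: exponential noise.} On $\mathcal T_n$, assumption (i) gives
\[
|\FF[\nu]|\leq\min\big(2,\,Ce_ne^{(1+\eps)H}\big)\leq Ce_n^{1/(1+\eps)}e^H .
\]
The Lipschitz property extends this bound to $|\xi|\leq\log^2n-1$. For larger $|\xi|$ we have $e^{-H}=O(1/n)$. Thus $\|\nu\|_A\leq n^{-1/2+o(1)}$, and Lemma \ref{l:stab} gives \eqref{modulus}.

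\medskip\noindent\textbf{Case 2: Gaussian noise.} Let $T=\sqrt{\log n}/\log\log n$ and $m=\lfloor(1-\eps)b_n\rfloor$. For $|\xi|\leq T$ and large $n$,
\[
|\FF[\nu](\xi)|\leq n^{-1/2+o(1)}\leq(MT)^m/m!,
\]
because the last quantity is $n^{-(1-\eps)/2+o(1)}$. Fix a unit vector $e$, and let $q$ be the Taylor polynomial of degree $m-1$ of $a\mapsto\FF[\nu](ae)$ at $0$. The remainder is at most $2(M|a|)^m/m!$, so $|q|\leq3(MT)^m/m!$ on $[-T,T]$. The Chebyshev--Bernstein growth bound gives $|q(a)|\leq3(2M|a|)^m/m!$ for $|a|\geq T$. Therefore
\[
|\FF[\nu](\xi)|\leq5\,\frac{(2M(|\xi|+T))^m}{m!}\quad\text{for all }\xi .
\]
Since $x^m/m!\leq e^x$ for $x\geq0$, it follows that
\begin{equation}\label{gaussnorm}
\|\nu\|_{\sigma\mathbb B}\leq5e^{\sigma T}(2M/\sigma)^m\quad\text{for every }\sigma>0 .
\end{equation}
Next, let $S$ be any thick configuration in $\{|x|\leq M\}$, and let $\sigma\geq1$. The function $(V_S-\Theta/\sigma^2)/(\log\sigma+C)$ is admissible in the definition of $u_{S,\sigma\mathbb B}$, with $C$ independent of $\sigma$. Every crossing contains a point where $V_S=\Gamma(S)$. Such points form a bounded set, as $V_S\geq\log(|z|/M)$. Hence
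\[
\liminf_{\sigma\to\infty}\ \omega_{\sigma\mathbb B}(S)\log\sigma\geq\Gamma(S).
\]
Insert \eqref{gaussnorm} in Lemma \ref{l:stab} with $A=\sigma\mathbb B$, and note that $T=o(b_n)$. Letting $n\to\infty$, then $\sigma\to\infty$ and $\eps\to0$, proves \eqref{modulus}.

\medskip\noindent\textbf{Case 3: intermediate noise.} Assumption (i) holds with $A\times a\mathbb B$ for every $a>0$, so Case 1 gives \eqref{modulus}. It remains to prove that
\begin{equation}\label{thin}
\sup_{a>0}\omega_{A\times a\mathbb B}(S)\geq\tau(r).
\end{equation}
Fix $0<t<\tau(r)$, and let $\ell$ be the first coordinate of $\R^{d_1}$. For each $y$, choose a closed neighbourhood $E^y$ of the slice $S^y$ whose exponent exceeds $t$. For each $j$ there are functions $h_N^y$ on $\Omega_A$ that satisfy \eqref{approx} for $E^y$ and $\ell\ind_{E^y_j}$. They are given by Lemma \ref{l:direct} at a level slightly above $t$. If $E^y$ has fewer than two pieces, take $\ell$ or $0$.

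By compactness there is $\rho_y>0$ such that $S_i^{y'}\subset E_i^y$ for all $i$ whenever $|y'-y|\leq2\rho_y$. Cover the projection $\Pi$ of $S$ on $\R^{d_2}$ by finitely many balls $y_l+\rho_{y_l}\mathbb B$. Partition their union into Borel sets $F_l\subset y_l+\rho_{y_l}\mathbb B$. Define entire functions on $\C^{d_2}$ by
\[
\theta_l(z')=(\Lambda N/\pi)^{d_2/2}\int_{F_l}\exp\Big\{-\Lambda N\sum_i(z'_i-y_i)^2\Big\}dy .
\]
They are nonnegative on $\R^{d_2}$, and $|\theta_l(z')|\leq e^{\Lambda N|\im z'|^2}$. For a large fixed $\Lambda$, we have $|\sum_l\theta_l-1|\leq Ce^{-N}$ on $\Pi$, and $\theta_l(y)\leq Ce^{-N}$ when $|y-y_l|>2\rho_{y_l}$.

Put $h_N(z,z')=\sum_l\theta_l(z')h_N^{y_l}(z)$. Then $|h_N-\ell\ind_{S_j}|\leq Ce^{-Nt}$ on $S$, and $h_N=O(e^{N(1-t+\Lambda a^2)})$ on compact subsets of $\Omega_{A\times a\mathbb B}$. This is \eqref{approx} with $N(1+\Lambda a^2)$ and $t/(1+\Lambda a^2)$ in place of $N$ and $t$. As $j$ is arbitrary, Lemma \ref{l:converse}(a) gives $\omega_{A\times a\mathbb B}(S)\geq t/(1+\Lambda a^2)$. Letting $a\to0$ and $t\to\tau(r)$ proves \eqref{thin}.

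\subsubsection{Lower bounds}
We treat the three cases together, with $d_1=d$ and $d_2=0$ in Theorems \ref{t:exp} and \ref{t:gauss}. Fix a $C^\infty$ density $f_0$ that is positive exactly on the interior of $S$ and gives mass $1/k$ to each cluster. Choose $L_0$ with $f_0\in\mathcal H(s,L_0/2)$.

Let $E$ be a thick configuration in $\R^{d_1}$, indexed by at least two of the labels $1,\ldots,k$. Let $y_0\in\R^{d_2}$ be such that each $E_i\times\{y_0\}$ lies in the interior of $S_i$. Take smooth symmetric densities $\psi_1,\psi_2$ with small enough supports. For a signed measure $\mu$ on $E$ with total mass $0$ and total variation at most $1$, put
\[
f_1(x,y)=f_0(x,y)+\kappa\,(\mu*\psi_1)(x)\,\psi_2(y-y_0).
\]
The perturbation lives on a fixed compact set where $f_0>0$, and each of its derivatives is $O(\kappa)$ uniformly in $\mu$. For a small fixed $\kappa$, the functions $f_0,f_1$ are thus in $\mathcal H(s,L_0)$ and are densities of laws $P_0,P_1\in\PP(S,p)$.

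For a label $j$ of $E$, let $\ell(x)$ be $x_1$ minus the first coordinate of the mean of $P_0$ on $S_j$. Put $\chi=\ell\ind_{E_j}$. By symmetry of $\psi_1$, we have $\int_{S_j}\ell\,dP_1=\kappa\mu(\chi)$. Under \textbf{SA($p$)} the identity is the best permutation, so $\dd(\mm(P_0),\mm(P_1))\geq\kappa|\mu(\chi)|$. Lemma \ref{l:margin} and Le Cam's two-point bound \citep[Chapter 2]{tsybakov} now give
\begin{equation}\label{lecam}
I:=\int\frac{((f_1-f_0)*\eta)^2}{f_0*\eta}\leq\frac1n\quad\Longrightarrow\quad\RR_n\geq c\,\mu(\chi)^2 .
\end{equation}

\medskip\noindent\textbf{Exponential and intermediate noise.} Write $\eta_1=\eta$ if $d_2=0$. Let $\omega_A(E)<t<1$, and choose $j$ such that a crossing starting in $E_j$ stays in $\{u_{E,A}<t\}$. For real $g\in L_2(\eta_1)$ put $\mathcal Kg(z)=\int g(x)\eta_1(x-z)dx$. By assumption (ii), $\mathcal Kg$ is holomorphic on $\Omega_A$ and is $O(\|g\|_{L_2(\eta_1)})$ on compact sets. With $e^{2N}=n$, define a seminorm on the real space $C(E)$ by
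\[
\mathsf p_N(h)=\inf_{g,\ b\in\R}\Big\{\sup_E|h-b-\mathcal Kg|+e^{-N}\|g\|_{L_2(\eta_1)}\Big\}.
\]
If $\mathsf p_N(\chi)<e^{-Nt}$ for infinitely many $n$, the corresponding functions $b+\mathcal Kg$ satisfy \eqref{approx}. This contradicts Lemma \ref{l:converse}(a). So $\mathsf p_N(\chi)\geq n^{-t/2}$ for all large $n$.

The Hahn--Banach theorem gives a linear form $\mu$ with $|\mu(\cdot)|\leq\mathsf p_N$ and $\mu(\chi)=\mathsf p_N(\chi)$. It is a measure of total variation at most $1$ and total mass $0$. Testing it against $\mathcal Kg$ shows that
\[
\int\frac{(\mu*\eta_1)^2}{\eta_1}\leq\frac1n .
\]
For a point $x_0\in E$ we have $f_0\geq c\,\psi_1(\cdot-x_0)\otimes\psi_2(\cdot-y_0)$. By (ii), bounded real shifts change $\eta_1$ by bounded factors. Hence $f_0*\eta\geq c\,\eta_1\otimes(\psi_2*\eta_2)(\cdot-y_0)$, and Jensen's inequality gives
\[
I\leq C\kappa^2\int\frac{(\mu*\eta_1*\psi_1)^2}{\eta_1}\leq C\kappa^2\int\frac{(\mu*\eta_1)^2}{\eta_1}.
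\]
For small $\kappa$, \eqref{lecam} yields $\RR_n\geq cn^{-t}$. Thus $\RR_n\geq n^{-\omega_A(E)+o(1)}$.

For Theorem \ref{t:exp}, take $E=S(r')$ and let $r'\uparrow r$, using Lemma \ref{l:extremal}(c). For Theorem \ref{t:mixed}, let $r'<r$ and take for $E$ a small closed neighbourhood of a slice $S(r')^{y_0}$ that has at least two pieces. If $\tau(r')<1$, optimizing over $y_0$ gives $\RR_n\geq n^{-\tau(r')+o(1)}$. If $\tau(r')=1$, use instead $f_1=f_0+\kappa n^{-1/2}g$. Here $g$ is smooth, compactly supported in the interior of $S_1$, with zero integral and a nonzero first moment. Convolution does not increase the chi-square divergence, so the two-point bound gives $\RR_n\geq c/n$. In both cases, let $r'\uparrow r$.

\medskip\noindent\textbf{Gaussian noise.} Take $E=S(r')$ with $r'<r$, and let $t>\Gamma(E)$. Choose $j$ such that a crossing starting in $E_j$ stays in $\{V_E<t\}$. Let $m=\lceil(1+\eps)b_n\rceil$. By Lemma \ref{l:converse}(b) and Hahn--Banach, for large $n$ there is $\mu$ of total variation at most $1$ which annihilates the polynomials of degree at most $m$ and has $\mu(\chi)\geq e^{-mt}$.

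The measure $\nu=P_1-P_0$ annihilates the same polynomials. Place the origin at the mean of $P_0$. Jensen's inequality then gives $f_0*\eta\geq c\eta$, so
\[
I\leq C\int\frac{(\nu*\eta)^2}{\eta}=C\iint e^{\langle x,\Sigma^{-1}x'\rangle}d\nu(x)\,d\nu(x')\leq C\sum_{l>m}\frac{C^l}{l!}=o(1/n).
\]
By \eqref{lecam}, $\RR_n\geq ce^{-2mt}$. Let $\eps\to0$, $t\downarrow\Gamma(E)$ and $r'\uparrow r$. \qed

\subsection{Proof of Theorem \ref{t:tight}}
Put $\lambda=\log(1/r)$ and $S=S(r)$. Here $r$ is small, and constants do not depend on $r$ or $\sigma$.

\medskip\noindent\textbf{Lower bounds on $\Gamma$ and $\omega$.} Let $t\in(0,\ses(\cc))$ be rational. There are an integer $m$ and finitely many polynomials $q_l$ of degree at most $m$ which vanish to order at least $mt$ at every center and have no other common zero. For $d=1$ we have $\ses(\cc)=1/k$, and $\prod_j(z-c_j)$ will do. For $d\geq2$, blow up $\mathbb P^d$ at the centers. Let $\mathsf H$ be the hyperplane class and $\mathsf E$ the sum of the exceptional divisors. The class $\mathsf H-a\mathsf E$ is ample for small $a>0$, and it is nef for $a=\ses(\cc)$ by the definition of this constant. It is therefore ample for $a=t$ \citep[Sections 1.4 and 5.1]{lazarsfeld}. The sections of a base point free multiple are the required polynomials.

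Let $\Psi=m^{-1}\log\max_l|q_l|$. This function is psh, with $\Psi\leq\log(1+|z|)+C$ on $\C^d$ and $\Psi\leq-t\lambda+C$ on $S$. Moreover $\Psi\geq-C$ on small fixed complex spheres around the centers, and every crossing meets one of these spheres. The functions
\[
\Psi+t\lambda-C\qquad\text{and}\qquad\frac{\Psi+t\lambda-\Theta/\sigma^2-C}{t\lambda+\log\sigma}
\]
are admissible for $V_S$ and $u_{S,\sigma A}$ respectively, if $C$ is large. Hence, for $\sigma\geq1$,
\begin{equation}\label{low}
\Gamma(S)\geq t\lambda-C,\qquad \omega_{\sigma A}(S)\geq\frac{t\lambda-C}{t\lambda+\log\sigma}.
\end{equation}

\medskip\noindent\textbf{Upper bounds on $\Gamma$ and $\omega$.} A line through two centers shows that $\ses(\cc)\leq1/2$. Take an irreducible curve $X$ whose ratio $t=\deg X/\sum_j\mult_{c_j}X$ is less than $1$. A multiplicity never exceeds the degree, so $X$ contains at least two centers.

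Let $\pi:Y\to X$ be the normalization, a compact connected Riemann surface, and put $Y_0=\pi^{-1}(\C^d)$. At the points above $c_j$, the orders of vanishing of $\pi-c_j$ add up to $\mult_{c_j}X$. At the points of $Y\setminus Y_0$, the orders of the poles of $\pi$ add up to $\deg X$. Give the former points the weight $t$ times their order, and the latter minus their order. The total weight is zero, so the Poisson equation with these point masses is solvable on $Y$. We obtain a function $G$, harmonic away from these points, such that
\[
G=\log(1+|\pi|)+t\log\big(1\wedge\min_j|\pi-c_j|\big)+O(1)\quad\text{on }Y_0 .
\]
Fix a path $\gamma$ in $Y_0$ between points above two different centers. Then $\pi(\gamma)$ is a crossing, and $G\leq C$ on $\gamma$.

By comparison with a single ball and scaling, $V_S\leq C$ on the complex balls $|z-c_j|\leq r$. Outside their preimages, $V_S\circ\pi-G$ is subharmonic. It is bounded above near $Y\setminus Y_0$, so it extends subharmonically across this finite set. On the boundary of the preimages it is at most $t\lambda+C$. The maximum principle gives $V_S\circ\pi\leq t\lambda+C$ on $\gamma$.

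For $u=u_{S,\sigma A}$, fix $\eps>0$. Apply Lemma \ref{l:local} to the unit ball and rescale. This gives $\rho=\rho(\eps)$ such that $u\leq\eps$ where $|z-c_j|\leq\rho r$. Choose $a>0$ with $\{|z|\leq a\}\subset\Omega_A$. For $\sigma$ larger than some $\sigma_0$, the centers and $\pi(\gamma)$ lie in $\{|z|<a\sigma-1\}$. On the open set $\{|\pi|<a\sigma,\ \min_j|\pi-c_j|>\rho r\}$ we then have
\[
u\circ\pi\leq\eps+\frac{G+t\lambda+C_\eps}{t\lambda+\log\sigma}.
\]
Indeed, the right side is harmonic, at least $\eps$ on the inner boundary and at least $1$ on the outer boundary. Evaluating on $\gamma$, we conclude that
\begin{equation}\label{up}
\Gamma(S)\leq t\lambda+C,\qquad \omega_{\sigma A}(S)\leq\eps+\frac{t\lambda+C_\eps}{t\lambda+\log\sigma}.
\end{equation}
The second bound also holds for $1\leq\sigma\leq\sigma_0$ once $C_\eps\geq\log\sigma_0$, because $\omega_{\sigma A}\leq1$.

The derivative of $t\lambda/(t\lambda+\log\sigma)$ with respect to $\log t$ lies in $[0,1/4]$. The theorem follows from \eqref{low} and \eqref{up} by letting $r\to0$, then $\eps\to0$ and $t\to\ses(\cc)$. \qed

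\section{Appendix}\label{s:app}
\subsection{Technical lemma for the clustering risk}
\begin{lemma}\label{l:margin}
Suppose \textbf{SA($p$)} holds, and let $P\in\PP(S,p)$. The vector $\mm=\mm(P)$ of cluster means is the unique optimal codebook up to order, and $S_j$ lies in the open Voronoi cell of $m_j$. Near $\mm$ we have $\EE_P(\cc)=\sum_jP(S_j)|c_j-m_j|^2$. Moreover, with $c=c(S,p)>0$,
\[
c\,\big(1\wedge\dd(\cc,\mm)^2\big)\leq\EE_P(\cc)\leq\dd(\cc,\mm)^2\quad\text{for all }\cc .
\]
\end{lemma}
\begin{proof}
Let $D$ be the largest diameter of a cluster and $\Delta$ the smallest distance between two clusters. Put $\rho=\Delta/2-D$. We have $|x-m_j|\leq D$ on $S_j$, so $R_P(\mm)\leq D^2$.

Suppose that each $m_j$ has a codepoint, labelled $c_j$, at distance less than $\rho$. For $x\in S_j$ and $i\neq j$ we get $|x-c_j|<\Delta/2<|x-c_i|$. So these codepoints are distinct, and $R_P(\cc)-R_P(\mm)=\sum_jP(S_j)|c_j-m_j|^2$. Otherwise some cluster is at distance at least $\rho-D$ from all codepoints. Then $R_P(\cc)-R_P(\mm)\geq p(\Delta/2-2D)^2-D^2$, which is positive by \textbf{SA($p$)}. This proves everything but the last upper bound, which follows by assigning all of $S_j$ to $c_{\pi(j)}$.
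\end{proof}

\subsection{Technical lemmas for the extremal functions}
These facts are classical, and we include proofs for the sets used here.

\begin{lemma}\label{l:local}
Let $S(r)$ be the closed $r$-neighbourhood of a nonempty compact subset of $\R^d$. Let $O\subset\C^d$ be an open set containing it, and let $\eps>0$. There is $\rho>0$ with the following property. For every $r'\in[r/2,r]$, every psh function $v\leq1$ on $O$ with $v\leq0$ on $S(r')$ satisfies $v\leq\eps$ within distance $\rho$ of $S(r')$.
\end{lemma}
\begin{proof}
Each $x\in S(r')$ belongs to a real ball of radius $r/2$ inside $S(r')$. So $x+M[0,1]^d\subset S(r')$, where $M$ is an orthogonal matrix times a fixed small invertible matrix. We may also assume $x+M\{|w_i|\leq2\text{ for all }i\}\subset O$.

Let $\varpi$ be continuous on $\{|w|\leq2\}\subset\C$, equal to $0$ on $[0,1]$ and to $1$ on the circle, and harmonic elsewhere. The maximum principle, applied in one variable at a time, gives $v(x+Mw)\leq\sum_i\varpi(w_i)$. The right side tends to $0$ as $w\to0$.
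\end{proof}

\begin{lemma}\label{l:extremal}
Let $S=S(r)$ be a thick configuration.
\begin{enumerate}
\item[(a)] The functions $u=u_{S,A}$ and $V_S$ are continuous and psh, and they vanish exactly on $S$. The sets $\{u\leq t\}$ are compact for $t<1$, and $V_S\leq\log(1+|z|)+C$.
\item[(b)] $0<\omega_A(S)<1$ and $0<\Gamma(S)<\infty$.
\item[(c)] Both exponents are nonincreasing when the clusters are enlarged. They are continuous in $r$ as long as the clusters remain disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $S$ contains a real cube, it is not pluripolar. So the upper regularization of $V_S$ is psh and at most $\log(1+|z|)+C$ \citep[Chapter 5]{klimek}. By Lemma \ref{l:local}, the upper regularizations of $u$ and $V_S$ vanish on $S$. They are thus admissible, and equal to $u$ and $V_S$.

The gauge of $A$ evaluated at $\im z$ is admissible for $u$. So are the functions $1-C\re e^{\pm az_i}$, for small $a$ and large $C$. Hence $u$ tends to $1$ at the boundary of $\Omega_A$ and at infinity.

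Continuity follows by the translation argument of \citet{walsh}. Given $\eps>0$, Lemma \ref{l:local} shows that $u(\cdot+h)\leq\eps$ on $S$ for all small $h\in\C^d$. The function $\max(u,u(\cdot+h)-\eps)$ equals $u$ outside the relatively compact set $\{u\leq1-\eps\}$. It therefore extends to an admissible function on $\Omega_A$, which gives $u(\cdot+h)\leq u+\eps$. Similarly $V_S(\cdot+h)-\eps$ is admissible for $V_S$.

At nonreal points, the gauge shows that $u>0$, and the Green function of an interval in one coordinate shows that $V_S>0$. For real $x\notin S$, put $\rho=\dist(x,S)$ and $q(z)=\sum_i(z_i-x_i)^2$. The functions $c(\rho^2-\re q)$ and $\frac12\log(|C-q|/(C-\rho^2))$ are admissible for small $c$ and large $C$, and positive at $x$.

(b) Every crossing meets the boundary of a small complex neighbourhood of $S$, on which both functions have a positive minimum. For the upper bounds, use any fixed crossing, together with $u<1$, which follows from the maximum principle.

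(c) Enlarging the clusters lowers the extremal functions and adds crossings. For $r_1<r_2$, let $\eps$ be the maximum of $u_{S(r_1),A}$ on $S(r_2)$. Then $u_{S(r_1),A}\leq u_{S(r_2),A}+\eps$. A crossing for $S(r_2)$ extends to one for $S(r_1)$ by adding real segments inside $S(r_2)$. So the two exponents differ by at most $\eps$. By Lemma \ref{l:local}, $\eps\to0$ when one radius tends to the other. The same argument applies to $V_S$.
\end{proof}

\end{document}
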